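# Actuator Lag of Order k Raises the Critical Exponent for Almost-Sure Safety from 1 to 2k+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** So, Clark and Fan showed that stochastic reciprocal control barrier functions (RCBFs) give safety with probability one, and traced this to a drift that diverges like $1/h$ as the barrier value $h$ tends to zero. In their analysis the commanded input acts instantly. We ask what rate is needed when a command $\varphi(h)$ passes through a linear actuator while nondegenerate Brownian noise acts directly on $h$. For scalar barrier dynamics with bounded coefficients, we prove a necessary and sufficient integral test for almost-sure safety. It needs no monotonicity of $\varphi$, and it covers lags of every real order $k>1/2$ as well as diffusive lags. For order $k$, the command $\gamma h^{-p}$ is safe exactly when $p\ge 2k+1$, whatever the gain $\gamma>0$. For nonlinear plants with the same actuator on every input, and with noise and feedback transversal to the boundary, the test decides whether a trajectory can run into the boundary. In this setting the minimum-norm filter for the RCBF $1/h$ loses its guarantee under every such lag. Finally, for a noisy integrator behind a first-order lag with small time constant $\varepsilon$, the command $\gamma/h$ with $\gamma>1/2$ fails with probability of exact order $\varepsilon^{\gamma-1/2}$.

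## 1. Introduction

The letter [1] settled which of the stochastic barrier conditions of [2] keep a system in $\mathcal C=\{h\ge0\}$ with probability one. The zero-CBF condition does not, and the reciprocal condition does; see also [3]. The letter explains the difference with Feller's test. Under unit noise, a drift $\gamma h^{-p}$ keeps $h$ positive if $p>1$, or if $p=1$ and $\gamma\ge1/2$, and fails to do so if $p<1$. The RCBF $B=1/h$ sits at the critical exponent $p=1$.

Feller's test supposes that the drift responds to $h$ at once. However, noise covers a distance $h$ in a time of order $h^2$, so near the boundary it is faster than any actuator. **How fast must the command diverge if it reaches the plant through a lag?** Feller's test cannot answer this, because $h$ is no longer a one-dimensional diffusion.

Deterministic barrier functions with unmodeled input dynamics or delay are treated in [4, 5]. For stochastic systems of high relative degree, [6, 7] give sufficient conditions for controllers designed on the full state. In probability, the closest models are diffusions with inert drift [8, 9], whose drift integrates a repulsive force. Those models also keep an instantaneous push, either reflection or a gradient term. Boundary tests for stochastic Volterra equations [10, 11] concern a kernel that filters the drift and the noise together, whereas here only the repulsion is filtered. To our knowledge, no exact criterion was available even for a first-order lag.

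In this note we give one (Theorem 3). A lag of order $k$ raises the critical exponent by $2k$ and removes the threshold on the gain. We then apply the test to RCBF safety filters (Theorem 11 and Corollary 12), and find the order of the failure probability caused by a short first-order lag (Proposition 13).

## 2. The Integral Test and Three Examples

We work on a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. Let $h_t$ be a continuous adapted process with $h_0>0$, and let $\tau=\inf\{t:h_t=0\}$. For $t<\tau$, suppose that

$$
dh_t=(b_t+\beta_tv_t)\,dt+\tilde\sigma_t\,dW_t,\qquad v_t=\int_0^tK(t-s)\,u_s\,ds. \tag{1}
$$

Here $u\ge0$ is the command, assumed locally integrable on $[0,\tau)$, and $v$ is the actuator output. The processes $u,b,\beta,\tilde\sigma$ are progressively measurable, and there are constants such that

$$
|b_t|\le\bar b,\qquad 0<\beta_-\le\beta_t\le\beta_+,\qquad 0<\sigma_-\le|\tilde\sigma_t|\le\sigma_+ . \tag{2}
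$$

No Markov property is assumed. Continuity at $\tau$ is no restriction: the drift is bounded below, so a solution whose infimum reaches zero at a finite time converges to zero at that time.

**Definition 1 (Lag kernel).** A function $K:(0,\infty)\to(0,\infty)$ is a *lag kernel* if $t^{1-\kappa}K(t)$ is nondecreasing for some $\kappa\in(1/2,1]$. Its step response is $S(t)=\int_0^tK$. For $a>0$, the *response length* $\ell(a)$ is the unique positive solution of

$$
a\,S(\ell^2)=\ell .
$$

We set $\ell(0)=\infty$.

Thus $\ell(a)^2$ is the time at which the displacement caused by an impulse of size $a$ catches up with the noise. Lemma 7 shows that $\ell$ is well defined.

**Definition 2 (Profile).** A *profile* is a Borel function $\varphi:(0,\infty)\to[0,\infty)$ that is bounded on $[y,\infty)$ for every $y>0$. We put

$$
\Phi(y)=1+\int_y^1z\,\varphi(z)\,dz,\qquad I(K,\varphi)=\int_0^1\frac{dy}{\ell(\Phi(y))}. \tag{3}
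$$

**Theorem 3.** *Let $K$ be a lag kernel and $\varphi$ a profile, and assume (1) and (2).*

1. *If $u_t\ge\varphi(h_t)$ and $I(K,\varphi)=\infty$, then $\Pr(\tau=\infty)=1$.*
2. *If $u_t\le\varphi(h_t)$ and $I(K,\varphi)<\infty$, then $\Pr(\tau\le t)>0$ for every $t>0$. With the constants in (2) fixed, this probability tends to one as $h_0\downarrow0$.*

*In particular, the command $u_t=\varphi(h_t)$ is safe with probability one if and only if $I(K,\varphi)=\infty$.*

The proof needs (2) only on bounded time intervals, with constants that may depend on the interval. By Lemma 7(a), multiplying $\varphi$ by a positive constant never changes the outcome of the test. We look at three actuators before turning to the proof.

**Example 4 (First-order lag).** Let $dh_t=v_t\,dt+dW_t$ and $\varepsilon\dot v_t=\varphi(h_t)-v_t$, with $v_0=0$. On bounded time intervals this has the form (1) with $K=1$, so $\ell(a)=1/a$. By Fubini's theorem, the system is safe with probability one if and only if

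$$
\int_0^1z^2\varphi(z)\,dz=\infty .
$$

The commands $\gamma/h$ and $\gamma/h^2$ fail for every gain and every $\varepsilon>0$. The command $\gamma/h^3$ is safe for every $\gamma>0$ and every $\varepsilon>0$.

**Example 5 (Lag of order $k$).** Let $K(t)=t^{k-1}$ with real $k>1/2$. Then $\ell(a)=(k/a)^{1/(2k-1)}$, and the safety condition is

$$
\int_0^1\Big(\int_y^1z\,\varphi(z)\,dz\Big)^{1/(2k-1)}dy=\infty .
$$

If $\varphi(h)=\gamma h^{-p}(\log(e/h))^{-r}$ on $(0,1]$ with $\gamma>0$, this holds exactly when

$$
p>2k+1,\qquad\text{or}\qquad p=2k+1\ \text{ and }\ r\le2k-1 .
$$

A rational actuator of relative degree $k\ge1$ with positive high-frequency gain has an impulse response comparable to $t^{k-1}$ near zero. Section 5 shows that only this short-time behavior matters.

**Example 6 (Diffusive lag).** The transfer function $e^{-\sqrt s}$ has step response $\operatorname{erfc}(1/(2\sqrt t))$. Its impulse response increases on $(0,1/6]$, and continuing it as a constant gives a lag kernel. Here $1/\ell(a)\sim2\sqrt{\log a}$ as $a\to\infty$. No power of $1/h$ passes the test, and $\exp(h^{-q})$ passes exactly when $q\ge2$.

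The following heuristic explains (3) and guides both proofs. By the time $h$ reaches a small level $y$, the actuator has received an impulse of about $\Phi(y)$. This impulse rescues the state if the noise stays away from the boundary for a time $\ell(\Phi(y))^2$, which has probability about $y/\ell(\Phi(y))$. Safety is certain when these probabilities have an infinite sum over dyadic levels.

## 3. A Divergent Integral Gives Safety With Probability One

For later use, we prove both halves of Theorem 3 in a stopped form. We say that the model *holds up to* a stopping time $\varrho\le\tau$ if (1), (2) and the hypotheses on $u$ hold on $[0,\varrho)$, and $h$ is constant on $[\varrho,\infty)$. We extend $\tilde\sigma$ beyond $\varrho$ within its bounds, and write

$$
M_t=\int_0^t\tilde\sigma_s\,dW_s,\quad A_t=\int_0^{t\wedge\varrho}u_s\,ds,\quad V_t=\int_0^{t\wedge\varrho}v_s\,ds,\quad T_y=\inf\{t:h_t\le y\}.
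$$

We apply Itô's formula to functions with a Lipschitz derivative. This is justified by the Itô–Tanaka and occupation times formulas [12, Ch. VI].

We need two lemmas, both proved in the appendix. The first collects properties of the actuator. Its last part says that a displacement, once begun, keeps growing at least like $t^\kappa$.

**Lemma 7.** *Let $K$ be a lag kernel and $\nu=1/(2\kappa-1)$.*

- *(a) $S(t)/t^\kappa$ is nondecreasing. The function $\ell$ is well defined and strictly decreasing, and $\ell(ca)\ge c^{-\nu}\ell(a)$ for $c\ge1$.*
- *(b) $K(r)\le2L^{-2\kappa}S(L^2)\,r^{\kappa-1}$ whenever $0<r\le L^2/2$.*
- *(c) For each $T<\varrho$, the ratio $(V_{T+t}-V_T)/t^\kappa$ is nondecreasing for $0<t\le\varrho-T$.*

The second lemma concerns moving boundaries. Estimates of this kind are due to Uchiyama [13] and Novikov [14]; see also [15]. Our proof of (a) follows Novikov's optional stopping approach, and we include it to obtain uniform constants.

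**Lemma 8.** *Let $N$ be a continuous martingale with $N_0=0$ and $\sigma_-^2\le d\langle N\rangle_t/dt\le\sigma_+^2$. Let $c>0$ and $\kappa\in(1/2,1]$. There are $C',c'>0$, depending only on $c,\kappa,\sigma_\pm$, such that for all $y,L>0$, conditionally on the initial $\sigma$-field:*

- *(a) $\Pr\big(y+N_s+cL^{1-2\kappa}s^\kappa>0\ \ \forall s\le t\big)\le C'y/\sqrt t$ if $0<t\le L^2$.*
- *(b) $\Pr\big(y+N_s+cL^{1-2\kappa}s^\kappa\,\mathbb I_{(s\ge L^2)}>0\ \ \forall s\ge0\big)\ge c'y/L$ if $y\le L$.*

We can now prove the first half of Theorem 3.

**Proposition 9.** *Suppose that the model holds up to $\varrho$, with $u_t\ge\varphi(h_t)$ and $I(K,\varphi)=\infty$. Then $\Pr(\tau<\infty)=0$.*

*Proof.* By stopping at a fixed time and conditioning on $h_0$, we may assume that $\varrho$ is bounded and that $h_0$ exceeds a positive constant. Girsanov's theorem removes $b$ by an equivalent change of measure, so we may also assume $b=0$.

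Let $J_n=\int_{2^{-n-1}}^{2^{-n}}z\varphi(z)\,dz$. Fix $n\ge0$ with $\lambda:=2^{-n}<h_0$, and write $J=J_n$ and $T=T_\lambda$. We claim that, on $\{T<\infty\}$,

$$
\Pr(T_{\lambda/8}<\infty\mid\mathcal F_T)\le1-c_0\min\{1,\lambda/\ell(J)\}, \tag{4}
$$

where $c_0>0$ does not depend on $n$. We may assume $J>0$. In Steps 1 and 2, all probabilities are conditional on $\mathcal F_T$.

**Step 1. The actuator is engaged with probability at least $1/4$.** By the Dambis–Dubins–Schwarz theorem [12, Ch. V], there is $R\ge1$, depending only on $\sigma_-$, such that

$$
\Pr\big(M_{T+s}-M_T>-2\lambda\ \ \forall s\le R\lambda^2\big)\le\tfrac14 . \tag{5}
$$

Put $a=J/(2\sigma_+^2)$ and

$$
\zeta=T_{\lambda/4}\wedge(T+R\lambda^2)\wedge\varrho\wedge\inf\Big\{t\ge T:\int_T^tu_s\,ds\ge a\Big\}.
$$

Define $G(y)=2\sigma_+^{-2}\int_y^\lambda(z-y)\varphi(z)\,dz$ for $\lambda/4\le y\le\lambda$, and $G(y)=0$ for $y>\lambda$. Then $G\ge0$, $G'\le0$ and $0\le\frac12\sigma_+^2G''\le\varphi$. Also $G(\lambda/4)\ge2a$, because $z-\lambda/4\ge z/2$ for $z\ge\lambda/2$. The drift of $h$ is nonnegative, so Itô's formula gives

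$$
\mathbb E\,G(h_\zeta)\le\mathbb E\int_T^\zeta\varphi(h_s)\,ds\le a .
$$

Hence $\Pr(h_\zeta=\lambda/4)\le1/2$.

Let $E\in\mathcal F_\zeta$ be the event that $h_\zeta>\lambda/4$ and that at least one of the following holds:

$$
\text{(i) }\ \zeta=\varrho,\qquad\text{(ii) }\int_T^\zeta u_s\,ds=a,\qquad\text{(iii) }\ V_\zeta-V_T\ge\lambda/\beta_+ .
$$

Suppose that $h_\zeta>\lambda/4$ and all three fail. Then $\zeta=T+R\lambda^2$, and the drift contributes less than $\lambda$ on $[T,\zeta]$. Since $h$ stays positive on this interval, the event in (5) occurs. Therefore $\Pr(E)\ge1/4$.

**Step 2. An engaged actuator can rescue the state.** In case (i), $h$ never reaches $\lambda/8$. In the other cases, put $L=\max\{\ell(J),\sqrt{3R}\,\lambda\}$ and let $L^2\le t\le\varrho-\zeta$. Since $t\ge3(\zeta-T)$ and $4^{-\kappa}\le1/2$, Lemma 7(c) gives

$$
V_{\zeta+t}-V_\zeta\ge\tfrac12(V_{\zeta+t}-V_T).
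$$

In case (ii), Lemma 7(a) and $JS(L^2)\ge L$ give

$$
V_{\zeta+t}-V_T\ge aS(t)\ge aS(L^2)(t/L^2)^\kappa\ge\frac{L^{1-2\kappa}t^\kappa}{2\sigma_+^2}.
$$

In case (iii), Lemma 7(c) and $L\ge\lambda$ give

$$
V_{\zeta+t}-V_T\ge\frac{\lambda}{\beta_+}\Big(\frac t{R\lambda^2}\Big)^\kappa\ge\frac{L^{1-2\kappa}t^\kappa}{\beta_+R^\kappa}.
$$

So in both cases there is $c>0$, independent of $n$, such that

$$
h_{\zeta+t}\ge\frac\lambda4+M_{\zeta+t}-M_\zeta+cL^{1-2\kappa}t^\kappa\,\mathbb I_{(t\ge L^2)},\qquad 0\le t\le\varrho-\zeta .
$$

Apply Lemma 8(b) at time $\zeta$ with $y=\lambda/8$. On $E$, the conditional probability that $h$ never reaches $\lambda/8$ is at least $c'\lambda/(8L)$. This proves (4).

**Step 3. The rescue probabilities have an infinite sum.** Set $J_{-1}=1$. Since $\sum_{j\ge1}j^{-2}\le2$,

$$
\Phi(2^{-n-1})=\sum_{j=-1}^nJ_j\le2\max_{-1\le j\le n}(n-j+1)^2J_j .
$$

By Lemma 7(a),

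$$
I(K,\varphi)\le\sum_{n\ge0}\frac{2^{-n-1}}{\ell(\Phi(2^{-n-1}))}\le\sum_{n\ge0}\sum_{j=-1}^n\frac{2^{\nu-n-1}(n-j+1)^{2\nu}}{\ell(J_j)}\le C\sum_{j\ge-1}\frac{2^{-j}}{\ell(J_j)} .
$$

Thus $\sum_n\min\{1,2^{-n}/\ell(J_n)\}$ diverges along some residue class of $n$ modulo 3. If $\tau<\infty$, then every $T_{2^{-n}}$ is finite. Iterating (4) along that residue class shows that this has probability zero. ∎

## 4. A Convergent Integral Lets the State Reach the Boundary

For the converse, we must control all the impulse that the actuator has accumulated, including that from repeated visits to the same level. We therefore divide time according to the value of $A$, and show that the expected height of $h$ at the division times decays quickly.

**Proposition 10.** *Suppose that the model holds up to $\varrho$, with $u_t\le\varphi(h_t)$ and $I(K,\varphi)<\infty$. For $\eta\in(0,1)$ and $\bar h>0$ there is $p(\eta,\bar h)>0$, depending otherwise only on $K$, $\varphi$ and the constants in (2), such that*

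$$
\Pr(\varrho\le\eta,\ V_\varrho\le\eta)\ge p(\eta,\bar h)\qquad\text{whenever }h_0\le\bar h .
$$

*Moreover, $p(\eta,\bar h)\to1$ as $\bar h\downarrow0$.*

*Proof.* We may replace $\varrho$ by $\varrho\wedge1$. Commands issued while $h>1$ then add at most $S(1)\sup_{z>1}\varphi(z)$ to $v$. Moving their contribution into $b$ changes $V_\varrho$ by at most a constant times $\varrho$. We may therefore assume that $\varphi=0$ on $(1,\infty)$.

Put $L_i=2^{-i}$ and $a_i=L_i/S(L_i^2)$, so that $\ell(a_i)=L_i$. Lemma 7(a) gives

$$
a_{i+1}\ge2^{2\kappa-1}a_i . \tag{6}
$$

We will choose $\delta\in(0,1/20]$ first, then a large integer $n$, and then a small level $\lambda>0$.

**Step 1. Construction of the epochs.** Choose $t_1\in(0,\delta L_n^2]$ with $t_1\sup_{z\ge\lambda}\varphi(z)\le a_n$. Let $\theta_n=T_\lambda\wedge\varrho$ and $\Omega_0=\{\theta_n\le t_1\}$. For $t\le\theta_n\wedge t_1$,

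$$
A_t\le a_n,\qquad V_t\le a_nS(L_n^2)=L_n,\qquad h_t\le\bar h+\bar b+\beta_++M_t .
$$

Hence $\Omega_0$ contains the event $\{\min_{t\le t_1}M_t\le-(\bar h+\bar b+\beta_+)\}$. By time change, the probability of this event has a positive lower bound that depends only on $t_1$, $\bar h$ and (2). If $\bar h\le\lambda$, then $\Pr(\Omega_0)=1$. From now on we condition on $\Omega_0$.

Epoch $n$ starts at $\theta_n$ if $\theta_n<\varrho$. An epoch $i\ge n$ that starts at $\theta_i$ ends at

$$
\zeta_i=\varrho\wedge(\theta_i+\delta L_i^2)\wedge\inf\{t:A_t\ge a_{i+1}\}.
$$

If $\zeta_i=\varrho$, we stop. If $\zeta_i=\theta_i+\delta L_i^2<\varrho$, we say that the epoch *times out*, and we also stop. Otherwise epoch $i+1$ starts at $\theta_{i+1}=\zeta_i$. Note that $A_{\theta_i}\le a_i$ for each epoch that starts.

**Step 2. The drift within an epoch.** For $\theta_i\le t\le\zeta_i$, let

$$
D_t=\bar b\,(t-\theta_i)+\beta_+(V_t-V_{\theta_i}),
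$$

so that $dh_t\le dD_t+dM_t$. We claim that

$$
D_t\le C_1L_i^{1-2\kappa}(t-\theta_i)^\kappa, \tag{7}
$$

where $C_1$ does not depend on $i,n,\lambda$ or $\delta$.

For this step, count $[0,\theta_n]$ as part of epoch $n$. If $r$ lies in epoch $i$ and $s<r$ lies in epoch $j\le i$, then

$$
r-s\le\big(1+\tfrac43\big)\delta L_j^2\le\tfrac12L_{j+1}^2 .
$$

Lemma 7(b) then gives $a_{j+1}K(r-s)\le2L_{j+1}^{1-2\kappa}(r-s)^{\kappa-1}$. The integral of $u$ over epoch $j$ is at most $a_{j+1}$. Since $\kappa\le1$, we also have $\int_{\theta_i\vee s}^t(r-s)^{\kappa-1}dr\le(t-\theta_i)^\kappa/\kappa$. Consequently

$$
V_t-V_{\theta_i}\le\frac2\kappa(t-\theta_i)^\kappa\sum_{j=n}^iL_{j+1}^{1-2\kappa}.
$$

The sum is geometric with ratio $2^{2\kappa-1}>1$, so it is at most a constant times $L_i^{1-2\kappa}$. Finally, $t-\theta_i\le L_i^{1-2\kappa}(t-\theta_i)^\kappa$ because $t-\theta_i\le L_i^2\le1$. This proves (7).

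Write $\Pr_i$ and $\mathbb E_i$ for conditioning on $\mathcal F_{\theta_i}$ when epoch $i$ starts. Since $h>0$ before $\varrho$, (7) and Lemma 8(a) give

$$
\Pr\nolimits_i(\zeta_i-\theta_i>s)\le\frac{C_2h_{\theta_i}}{\sqrt s},\qquad\Pr\nolimits_i(\text{epoch }i\text{ times out})\le\frac{C_2\,2^ih_{\theta_i}}{\sqrt\delta}, \tag{8}
$$

where $C_2$ does not depend on $i,n,\lambda$ or $\delta$. Therefore

$$
\mathbb E_iD_{\zeta_i}\le C_1L_i^{1-2\kappa}\int_0^{\delta L_i^2}\kappa s^{\kappa-1}\frac{C_2h_{\theta_i}}{\sqrt s}\,ds=\frac{\kappa C_1C_2}{\kappa-1/2}\,\delta^{\kappa-1/2}h_{\theta_i}.
$$

We now fix $\delta$ so small that

$$
\mathbb E_iD_{\zeta_i}\le h_{\theta_i}/12 . \tag{9}
$$

**Step 3. The expected height contracts.** Let $c_2=\sigma_-^2(2^{2\kappa-1}-1)/24$ and

$$
y_i=4^{-i}+\operatorname{Leb}\{y\in(0,1):\Phi(y)>c_2a_i\}.
$$

Since $\Phi$ is nonincreasing, $\int_{y_i}^\infty z\varphi(z)\,dz\le c_2a_i$. Put $\Delta=a_{i+1}-A_{\theta_i}$. By (6), $\Delta\ge(2^{2\kappa-1}-1)a_i$. Define $Q$ by

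$$
Q(0)=0,\qquad Q'(y)=\frac2{\sigma_-^2\Delta}\int_{y\vee y_i}^\infty z\varphi(z)\,dz .
$$

Then $0\le Q'\le1/12$. Applying Itô's formula to $Q(h)$ and using $Q(h_{\zeta_i})\ge0$, we get

$$
\frac1\Delta\,\mathbb E_i\int_{\theta_i}^{\zeta_i}h_t\varphi(h_t)\,\mathbb I_{(h_t>y_i)}\,dt\le\frac{h_{\theta_i}+\mathbb E_iD_{\zeta_i}}{12}. \tag{10}
$$

Now let $\chi_t=(A_t-A_{\theta_i})/\Delta$. This process starts at zero and stays in $[0,1]$ during the epoch. It ends at one if epoch $i+1$ starts. Integrate by parts, split $\int h\,d\chi$ at the level $y_i$, and use (9) and (10):

$$
\mathbb E_i[h_{\zeta_i}\chi_{\zeta_i}]\le\mathbb E_i\int_{\theta_i}^{\zeta_i}h_t\,d\chi_t+\mathbb E_iD_{\zeta_i}\le y_i+\Big(\frac1{12}+\frac1{144}+\frac1{12}\Big)h_{\theta_i}.
$$

Hence $e_i:=\mathbb E[h_{\theta_i};\ \text{epoch }i\text{ starts}]$ satisfies $e_n\le\lambda$ and $e_{i+1}\le y_i+e_i/4$. Multiplying by $2^{i+1}$ and summing gives

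$$
\sum_{i\ge n}2^ie_i\le2^{n+1}\lambda+4\sum_{i\ge n}2^iy_i . \tag{11}
$$

**Step 4. Timeouts are unlikely.** The inequality $\Phi(y)>c_2a_i$ is equivalent to $2^i<1/\ell(\Phi(y)/c_2)$. By Lemma 7(a) and the hypothesis,

$$
\sum_{i\ge0}2^iy_i\le2+2\int_0^1\frac{dy}{\ell(\Phi(y)/c_2)}<\infty .
$$

By (8) and (11), the probability that some epoch times out can be made as small as we like, by taking $n$ large and then $\lambda$ small.

Suppose that no epoch times out. If only finitely many epochs start, the construction ends at $\varrho$. If all of them start, then $A_{\theta_i}\to\infty$ while the $\theta_i$ stay bounded. Since $u$ is locally integrable on $[0,\varrho)$, this forces $\theta_i\uparrow\varrho$. In either case, Step 1 and (7) give

$$
\varrho\le\tfrac73\delta L_n^2,\qquad V_\varrho\le(1+2C_1/\beta_+)L_n .
$$

Both bounds are below $\eta$ for large $n$. Together with the estimates for $\Pr(\Omega_0)$ in Step 1, this proves the proposition. ∎

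Theorem 3 follows from Propositions 9 and 10 by stopping $h$ at $\varrho=\tau\wedge t_*$, for an arbitrary horizon $t_*\ge1$.

## 5. The Reciprocal Barrier 1/h Does Not Survive Actuator Lag

We now return to the control-affine system of [1], and place the same actuator, initially at rest, on each input:

$$
dx_t=\big(f(x_t)+g(x_t)v_t\big)\,dt+\sigma(x_t)\,dW_t,\qquad v_t=\int_0^tH(t-s)\,u(x_s)\,ds. \tag{12}
$$

Let $f,g,\sigma$ be continuous and let $h$ be $C^2$. Write $L_gh=\frac{\partial h}{\partial x}g$ and $\tilde\sigma=\frac{\partial h}{\partial x}\sigma$. We make three assumptions.

- **(A1)** The scalar impulse response $H$ is locally integrable on $[0,\infty)$. On some interval $(0,t_0]$, it lies between two positive multiples of a lag kernel $K$. It may change sign later.
- **(A2)** The feedback $u$ is Borel. For a profile $\varphi$ and a continuous function $w$ on $\mathcal C$, the difference $u(x)-\varphi(h(x))w(x)$ is bounded on bounded subsets of $\{h>0\}$.
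- **(A3)** Wherever $h(x)=0$, we have $\tilde\sigma(x)\ne0$ and $L_gh(x)\,w(x)>0$.

Consider any solution of (12) in $\{h>0\}$ up to its lifetime $\tau_*$, the limit of its exit times from compact subsets of $\{h>0\}$. We say that it *hits the boundary* if $\tau_*<\infty$ and $x_t$ converges as $t\uparrow\tau_*$. The limit then lies in $\{h=0\}$.

**Theorem 11.** *Assume (A1)–(A3).*

1. *If $I(K,\varphi)=\infty$, the solution hits the boundary with probability zero.*
2. *If $I(K,\varphi)<\infty$, let $h(x^*)=0$ and $t>0$. Then the probability of hitting the boundary by time $t$ tends to one as $x_0\to x^*$ within $\{h>0\}$.*

*Proof.* Call an open ball $O$ *good* if $|\tilde\sigma(x)|$ and $L_gh(x)\,w(x')$ lie between positive constants for all $x,x'\in O\cap\mathcal C$. By (A3), each point of $\{h=0\}$ is the center of a good ball. Countably many good balls therefore cover $\{h=0\}$.

Fix a good ball $O$, a rational $q\ge0$ and an integer $N$. Condition on the event

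$$
\Big\{q<\tau_*,\ \ x_q\in O,\ \ \sup_{s<q}|u(x_s)|\le N\Big\}.
$$

Let $\varrho$ be the minimum of $\tau_*$, $q+t_0$ and the first exit time from $O$ after $q$. On $[q,\varrho)$, the commands issued before $q$ and the remainder in (A2) contribute bounded terms to $v$. By Itô's formula, the drift of $h(x_t)$ is a bounded process plus

$$
\int_q^tH(t-s)\,L_gh(x_t)\,w(x_s)\,\varphi(h(x_s))\,ds=\beta_t\int_q^tK(t-s)\,\varphi(h(x_s))\,ds,
$$

where $\beta_t$ lies between positive constants. The process $h(x_t)$ is bounded and its drift is bounded below, so it has a limit at $\varrho$. We freeze it there. With time measured from $q$, the scalar model then holds up to $\varrho$ with command $\varphi(h)$.

If the solution hits the boundary, then for some triple $(O,q,N)$ the frozen process reaches zero. Under the hypothesis of part 1, each of these countably many events is null by Proposition 9.

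For part 2, take $q=0$ and a good ball centered at $x^*$, of radius $r$. Let $\eta<\min\{1,t,t_0\}$. By Proposition 10, the probability that $\varrho\le\eta$ and $V_\varrho\le\eta$ tends to one as $x_0\to x^*$. Here $V$ refers to the scalar model. On this event,

$$
\int_0^\varrho|f(x_s)+g(x_s)v_s|\,ds\le C(\varrho+V_\varrho)\le2C\eta .
$$

By Doob's inequality, the stochastic integral in (12) has norm below $r/4$ up to time $\varrho\wedge\eta$, except on an event of probability $O(\eta)$. When both bounds hold, and $\eta$ and $|x_0-x^*|$ are small, $x_s$ converges at $\varrho$ to a point inside $O$. Since also $\varrho<t_0$, we must have $\varrho=\tau_*$. Letting $x_0\to x^*$ and then $\eta\downarrow0$ proves the claim. ∎

Part 1 concerns the boundary only. It does not exclude other kinds of finite-time breakdown of a nonlinear plant, such as escape to infinity.

To apply the theorem, take an RCBF $B=F(h)$, where $F$ is $C^2$ with $F'<0$, $F''\ge0$ and $F(0+)=\infty$. Let $\tilde\mu$ be the drift of $h$ computed without the lag. The RCBF condition of [1, 2] requires the drift of $B$ to be at most $\alpha_3(h)$, for a class-$\mathcal K$ function $\alpha_3$. By Itô's formula, this reads

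$$
\tilde\mu\ge|\tilde\sigma|^2\varphi_F(h)-\frac{\alpha_3(h)}{|F'(h)|},\qquad\varphi_F=-\frac{F''}{2F'} . \tag{13}
$$

Suppose that $L_gh\ne0$ on $\mathcal C$. Let $u_0$ be a continuous nominal input, with corresponding drift $\tilde\mu_0$. The *minimum-norm filter* is the input closest to $u_0$ that satisfies (13):

$$
u=u_0+\Big[|\tilde\sigma|^2\varphi_F(h)-\frac{\alpha_3(h)}{|F'(h)|}-\tilde\mu_0\Big]^+\frac{(L_gh)^{\mathsf T}}{|L_gh|^2}.
$$

**Corollary 12 (RCBF filters behind a lag).** *Assume (A1), $L_gh\ne0$ on $\mathcal C$, and $\tilde\sigma\ne0$ on $\{h=0\}$. Let $u$ be the minimum-norm filter.*

1. *If $B=h^{-q}$ with $q>0$, the conclusion of Theorem 11(2) holds for every lag kernel.*
2. *If $B=\exp(h^{-q})$ and $K(t)=t^{k-1}$ with $k>1/2$, the conclusion of Theorem 11(1) holds when $q\ge2k$, and that of Theorem 11(2) holds when $0<q<2k$.*

*Proof.* By convexity, $1/|F'|$ is bounded on bounded subsets of $(0,\infty)$. Hence (A2) and (A3) hold with $\varphi=\varphi_F\,\mathbb I_{(0,1]}$ and $w=|\tilde\sigma|^2(L_gh)^{\mathsf T}/|L_gh|^2$. In the first case, $\varphi_F=(q+1)/(2h)$, so $\Phi$ is bounded and $I(K,\varphi)<\infty$. In the second case, $\varphi_F=\frac12\big(qh^{-q-1}+(q+1)h^{-1}\big)$, and Example 5 applies. ∎

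## 6. A Short Lag Costs a Power of Its Time Constant

Any lag covered above removes the guarantee given by $B=1/h$, but a fast actuator should make failure rare. We find the exact order for the noisy integrator.

**Proposition 13.** *Let $\gamma>1/2$, and consider*

$$
dh_t=v_t\,dt+dW_t,\qquad\varepsilon\dot v_t=\frac\gamma{h_t}-v_t,\qquad v_0=0,
$$

*with deterministic $h_0>0$. There are $c,C>0$, depending only on $\gamma$, such that for $0<\varepsilon\le h_0^2$,*

$$
c\,(\varepsilon/h_0^2)^{\gamma-1/2}\le\Pr(\tau<\infty)\le C\,(\varepsilon/h_0^2)^{\gamma-1/2}.
$$

*Proof.* By Brownian scaling, we may take $\varepsilon=1$ and start from $X=h_0/\sqrt\varepsilon\ge1$. Put $m=2\gamma-1$. We must show that $\Pr(\tau<\infty)$ is of order $X^{-m}$.

Let $R\ge\max\{1+\gamma,2\gamma\}$ be a large constant. From any state with $h\le R$ and $0\le v\le\gamma$, the next unit of time fits the scalar model with $K=1$, $\bar b=\gamma$ and $\beta\in[e^{-1},1]$. By Proposition 10, failure from such a state has probability at least some $p>0$. This settles the case $X\le R$.

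For $X>R$, let $z=h+v$, so that $dz_t=(\gamma/h_t)\,dt+dW_t$. Let $\rho$ be the first time that $z=R$. We have $0\le v\le\gamma$ up to $T_1$, so $\rho\le T_1\le\tau$. It follows that

$$
p\Pr(\rho<\infty)\le\Pr(\tau<\infty)\le\Pr(\rho<\infty).
$$

The generator $\mathcal L$ of $(h,v)$ satisfies

$$
\mathcal Lz^{-m-j}=(m+j)\,z^{-m-j-2}\Big(\frac j2-\frac{\gamma v}h\Big).
$$

With $j=0$, this shows that $z^{-m}$ is a supermartingale up to $\rho$. Hence $\Pr(\rho<\infty)\le(R/X)^m$.

For the lower bound, note that $h\ge z/2$ before $\rho$. If $R$ is large enough, then before $\rho$,

$$
\mathcal Lz^{-m}\ge-2m\gamma\,vz^{-m-3},\qquad\mathcal Lz^{-m-2}\ge z^{-m-4},\qquad\mathcal L(vz^{-m-3})\le2\gamma z^{-m-4}-\tfrac12vz^{-m-3}.
$$

Therefore

$$
U=z^{-m}-4m\gamma\,vz^{-m-3}+8m\gamma^2z^{-m-2}
$$

is a bounded submartingale up to $\rho$. It starts above $X^{-m}$, and $U\le2z^{-m}$ if $R$ is large. Stop it when $z$ leaves $(R,N)$, which happens almost surely, and let $N\to\infty$. This gives $X^{-m}\le2R^{-m}\Pr(\rho<\infty)$. ∎

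For $\gamma=1$, the command satisfies (13) with $B=1/h$, so it is safe with probability one when $\varepsilon=0$. With the lag, it fails with probability of order $\sqrt\varepsilon/h_0$.

## 7. Conclusion

When nondegenerate noise acts directly on the barrier value and the command acts through a lag kernel, the integral (3) takes the place of Feller's test. The critical exponent for a lag of order $k$ is $2k+1$, and the gain no longer affects whether safety is almost sure. The minimum-norm filter for $B=1/h$ loses its guarantee. The filter for $B=\exp(h^{-2k})$ prevents boundary hits without measuring the actuator state or knowing its time constants.

Two questions remain open here. Our proofs do not cover fractional orders $0<k\le1/2$, which lie between the gain threshold of the lag-free case and its absence for $k>1/2$. We also have not given conditions that rule out finite-time breakdown of a general nonlinear plant under these steeper commands.

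## Appendix A. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* For $d\ge0$, the function

$$
s^{1-\kappa}K(d+s)=\Big(\frac s{d+s}\Big)^{1-\kappa}(d+s)^{1-\kappa}K(d+s)
$$

is nondecreasing in $s>0$. Hence

$$
\frac{S(d+t)-S(d)}{t^\kappa}=\int_0^1r^{\kappa-1}\,(tr)^{1-\kappa}K(d+tr)\,dr \tag{14}
$$

is nondecreasing in $t$.

(a) Taking $d=0$ shows that $S(t)/t^\kappa$ is nondecreasing. So $\Gamma(L)=S(L^2)/L$ is $L^{2\kappa-1}$ times a positive, continuous, nondecreasing function. It is therefore an increasing bijection of $(0,\infty)$, and $\ell(a)=\Gamma^{-1}(1/a)$. For $c\ge1$ we have $\Gamma(c^{-\nu}L)\le\Gamma(L)/c$, which gives the last claim.

(b) For $r\le L^2/2$,

$$
S(L^2)\ge r^{1-\kappa}K(r)\int_{L^2/2}^{L^2}s^{\kappa-1}\,ds\ge\tfrac12L^{2\kappa}r^{1-\kappa}K(r).
$$

(c) Set $S=0$ on $(-\infty,0]$. By Tonelli's theorem,

$$
V_{T+t}-V_T=\int_0^\varrho\big[S(T-s+t)-S(T-s)\big]u_s\,ds .
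$$

It suffices to show that the left side of (14) is nondecreasing in $t$ also for $d<0$. In that case it vanishes for $t\le-d$. For $t>-d$, it is the product of the nonnegative nondecreasing functions $S(d+t)/(d+t)^\kappa$ and $(1+d/t)^\kappa$. ∎

*Proof of Lemma 8.* By scaling, take $L=1$. Write $N_s=Z_{\langle N\rangle_s}$, where $Z$ is a Brownian motion independent of the initial $\sigma$-field.

(a) Put $c_-=c\sigma_-^{-2\kappa}$ and $Y_r=y+Z_r+c_-r^\kappa$. Let $\zeta$ be the first zero of $Y$, and let $P(r)=\Pr(\zeta>r)$. Since $s\le\langle N\rangle_s/\sigma_-^2$, the event in (a) implies $\zeta>\sigma_-^2t$. Optional stopping gives

$$
\mathbb E[Y_r;\ \zeta>r]=y+c_-\kappa\int_0^rs^{\kappa-1}P(s)\,ds .
$$

On $\{\zeta>r\}$, we have $Y_r\ge Z_r^+$. The Brownian bridge representation shows that $\Pr(\zeta>r\mid Z_r=z)$ is nondecreasing in $z$. Two nondecreasing functions of $Z_r$ have nonnegative covariance, so

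$$
\mathbb E[Y_r;\ \zeta>r]\ge P(r)\,\mathbb EZ_r^+=P(r)\sqrt{r/(2\pi)} .
$$

Thus $\psi(r)=\sqrt r\,P(r)$ satisfies

$$
\psi(r)\le\sqrt{2\pi}\Big(y+c_-\kappa\int_0^rs^{\kappa-3/2}\psi(s)\,ds\Big).
$$

The weight $s^{\kappa-3/2}$ is integrable at zero because $\kappa>1/2$. Gronwall's inequality gives $\psi(r)\le Cy$ for $r\le\sigma_-^2$, which proves (a).

(b) Put $c_+=c\sigma_+^{-2\kappa}$ and take $r_1\ge\sigma_+^2$. Since $s\ge\langle N\rangle_s/\sigma_+^2$, the event in (b) contains the intersection of the independent events

$$
\{y+Z_r>0\ \ \forall r\le r_1\},\qquad\{Z_{r_1+r}-Z_{r_1}\ge-c_+(r_1+r)^\kappa\ \ \forall r\ge0\}.
$$

By scaling, the second event has probability

$$
\Pr\Big(\sup_{r\ge0}\frac{-Z_r}{(1+r)^\kappa}\le c_+r_1^{\kappa-1/2}\Big).
$$

The supremum is almost surely finite by the law of the iterated logarithm, so we can fix $r_1$ such that this probability is at least $1/2$. By the reflection principle, the first event has probability $\Pr(|Z_{r_1}|<y)$, which is at least a constant times $y$ for $y\le1$. ∎

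## References

1. O. So, A. Clark and C. Fan. Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold. arXiv:2312.02430, 2023.
2. A. Clark. Control barrier functions for stochastic systems. *Automatica*, 130:109688, 2021.
3. Y. Nishimura and K. Hoshino. Control barrier functions for stochastic systems and safety-critical control designs. arXiv:2209.08728.
4. P. Seiler, M. Jankovic and E. Hellstrom. Control barrier functions with unmodeled dynamics using integral quadratic constraints. arXiv:2108.10491, 2021.
5. T. G. Molnar, A. K. Kiss, A. D. Ames and G. Orosz. Safety-critical control with input delay in dynamic environment. arXiv:2112.08445, 2021.
6. M. Sarkar, D. Ghose and E. A. Theodorou. High-relative degree stochastic control Lyapunov and barrier functions. arXiv:2004.03856, 2020.
7. C. Wang, Y. Meng, S. L. Smith and J. Liu. Safety-critical control of stochastic systems using stochastic control barrier functions. arXiv:2104.02585, 2021.
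8. F. B. Knight. On the path of an inert object impinged on one side by a Brownian particle. *Probab. Theory Related Fields*, 121:577–598, 2001.
9. R. F. Bass, K. Burdzy, Z.-Q. Chen and M. Hairer. Stationary distributions for diffusions with inert drift. *Probab. Theory Related Fields*, 146:1–47, 2010.
10. A. Bondi and S. Pulido. Feller's test for explosions of stochastic Volterra equations. Preprint, 2024.
11. M. Friesen, S. Gerhold and K. Wiedermann. Boundary behaviour of the Volterra square-root process. arXiv:2606.07290, 2026.
12. D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.
13. K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 54:75–116, 1980.
14. A. A. Novikov. Martingales, a Tauberian theorem, and strategies for games of chance. *Teor. Veroyatnost. i Primenen.*, 41:810–826, 1996.
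15. F. Aurzada and T. Kramm. First exit of Brownian motion from a one-sided moving boundary. arXiv:1203.4691, 2012.
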